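# RIGIDITY OF LIMIT SETS AND AN ERGODIC THEOREM FOR PSEUDOMONOTONE MAPS IN $\mathbb R^n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dafermos and Slemrod [11] proved that the flow of a maximal monotone operator acts by isometries on its limit sets, and Baillon and Brézis [4] that the time averages of its bounded trajectories converge weakly to a zero. We obtain finite-dimensional counterparts for pseudomonotone maps. Let $T$ be pseudomonotone and upper semicontinuous, with nonempty compact convex values, on a closed convex subset of $\mathbb R^n$. Consider the bounded paths of the projected flow and of the projection method with suitably diminishing steps. We show that there is one skew-symmetric matrix $A$ such that the limit set of each path is the closure of a curve $c+e^{tA}w$, where $c$ solves the variational inequality. When a solution exists, all paths converge if and only if no trajectory is a Euclidean circle. If $T$ is single-directional, the arc-length centroid of a bounded path of infinite length converges to a solution, although the time average need not. For continuous quasimonotone maps on an open convex set which vanish on no open subset, limit sets of bounded paths have the same form whenever they contain no solution. Without the condition on the zeros this fails in the plane.

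**Key words.** Pseudomonotone map, Quasimonotone map, Single-directional property, Limit set, Poincaré–Bendixson theorem, Nonlinear ergodic theorem, Projection method.

**AMS subject classifications.** 47H05, 49J40, 34A60, 47H25, 90C33

## 1. Introduction.

A monotone map with the Aubin property is locally single-valued [13]. Aussel, García and Hadjisavvas [3] found what remains of this fact under quasimonotonicity: a convex-valued map with the Aubin property is *single-directional*, that is, each of its values lies in a half-line (see also [2]). A generalized monotone map should thus be regarded as a field of directions. Such a field still has integral curves, and the simplest algorithms for variational inequalities follow them. This paper asks where these curves go.

Let $C\subset\mathbb R^n$ be closed and convex, with normal cone $N_C$. We consider the variational inequality and the projected flow

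$$0\in T(c)+N_C(c),\qquad\qquad -y'(t)\in T(y(t))+N_C(y(t)).\tag{1.1}$$

For maximal monotone operators the answer is classical. The flow is isometric on its limit sets [11], it converges under additional conditions such as demipositivity [8], and averages of bounded trajectories or iterates converge to a solution [4, 9]. The proofs use the monotonicity inequality, which is destroyed when $T$ is multiplied by a positive function.

For pseudomonotone $T$ it is well known that the distance to each solution is nonincreasing, so that limit sets lie on spheres. The convergence results known to us either strengthen pseudomonotonicity, as in [10, 16], or modify the dynamics, as in [7]. We know of no earlier description of the nonconvergent trajectories.

We show that the directions alone force the same limit sets as monotonicity does. Section 3 contains the main step: a motion on a sphere which surrounds the centre forces the map, along the affine hull of the motion and near the centre, to be single-directional with the directions of a skew-symmetric linear map. In Section 4 we deduce a Poincaré–Bendixson theorem valid in every finite dimension. If $T$ is pseudomonotone and upper semicontinuous with nonempty compact convex values, every limit set of a bounded trajectory is a solution or a flat torus centred at a solution. One group of rotations generates all these tori (Theorem 4.1). Theorem 4.2 is a version for continuous quasimonotone maps which vanish on no open set, and curves of constant width show that this condition cannot be removed (Remark 4.4).

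Section 5 returns to the variational inequality, under the hypotheses of Theorem 4.1. When a solution exists, a circular trajectory is the only obstruction to convergence of the flow and of the projection method (Theorem 5.1). For single-directional maps the ergodic theorem holds once time is replaced by arc length (Theorem 5.2). Neither arc length nor single-directionality can be dispensed with (Remark 5.3).

## 2. Definitions and basic properties.

The space $\mathbb R^n$ carries its Euclidean structure, $C$ is a nonempty closed convex subset, and $P_C$ is the projection onto $C$. We put $\mathbb R_+\{v\}=\{tv:t\ge0\}$ and $\mathbb R_{++}\{v\}=\{tv:t>0\}$. A map $T:C\to2^{\mathbb R^n}$, with graph $\operatorname{Gr}T$, is called

- *quasimonotone* if $\langle x^*,z-x\rangle>0$ implies $\langle z^*,z-x\rangle\ge0$, for all $(x,x^*),(z,z^*)\in\operatorname{Gr}T$;
- *pseudomonotone* if the same inequality implies $\langle z^*,z-x\rangle>0$;
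- *properly quasimonotone* [12] if there are no finite family $(x_i,x_i^*)\in\operatorname{Gr}T$ and point $z\in\operatorname{conv}\{x_i\}$ with $\langle x_i^*,z-x_i\rangle>0$ for all $i$;
- *single-directional* at $x$ [3] if $T(x)\subset\mathbb R_+\{x^*\}$ for some $x^*\in T(x)$.

Taking two points and their midpoint shows that properly quasimonotone maps are quasimonotone. We always work under one of the following hypotheses.

**(P)** $T$ is pseudomonotone and upper semicontinuous on $C$, with nonempty compact convex values.

**(Q)** $T(x)=\{f(x)\}$, where $f$ is continuous and quasimonotone on an open convex set $\Omega\supset C$ and vanishes on no nonempty open subset of $\Omega$.

Write $F=T+N_C$. A *solution* is a point $c\in C$ with $0\in F(c)$.

**Lemma 2.1.** *i) There is a properly quasimonotone map $S$ on $C$, with nonempty values and closed graph, bounded on bounded sets, such that $T(z)\subset\mathbb R_+S(z)$ and, for $x,z\in C$,*

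$$\exists\,x^*\in F(x):\ \langle x^*,z-x\rangle>0\ \Longrightarrow\ \forall\,z^*\in S(z):\ \langle z^*,z-x\rangle>0.\tag{2.1}$$

*Under* (P) *one can take $S=T$.*

*ii) Let $x,z\in C$, where under* (Q) *the point $x$ is not a solution. If $\langle x^*,z-x\rangle\ge0$ for some $x^*\in F(x)$, then $\langle z^*,z-x\rangle\ge0$ for all $z^*\in F(z)$.*

*Proof.* The product with $z-x$ is nonpositive on $N_C(x)$ and nonnegative on $N_C(z)$, so we may replace $F$ by $T$. Under (P), both (2.1) and ii) restate pseudomonotonicity. Proper quasimonotonicity follows from (2.1), because the numbers $\langle z^*,z-x_i\rangle$ cannot all be positive when $z\in\operatorname{conv}\{x_i\}$.

Assume (Q). For $z\in\Omega$ let $S(z)$ be the set of limits of $f(z_j)/\|f(z_j)\|$, where $z_j\to z$ and $f(z_j)\ne0$. This is a nonempty set of unit vectors, the graph of $S$ over $C$ is closed, and $f(z)\in\mathbb R_+S(z)$.

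Let $x,z\in\Omega$ satisfy $\langle f(x),z-x\rangle>0$, and let $z^*\in S(z)$ be the limit along $(z_j)$. For small $\varepsilon>0$ the point $x'=x+\varepsilon z^*$ satisfies $\langle f(x'),z_j-x'\rangle>0$ for large $j$. Quasimonotonicity gives $\langle z^*,z-x'\rangle\ge0$, that is, $\langle z^*,z-x\rangle\ge\varepsilon$. This proves (2.1) for $f$ on all of $\Omega$. A family violating the proper quasimonotonicity of $S$ could be approximated by one with $x_i^*=f(x_i)/\|f(x_i)\|$, and such a family is excluded as before.

In ii) we have $f(x)\neq0$. The point $z_\varepsilon=z+\varepsilon f(x)$ therefore satisfies $\langle f(x),z_\varepsilon-x\rangle>0$, whence $\langle f(z_\varepsilon),z_\varepsilon-x\rangle\ge0$. Let $\varepsilon\to0$. □

A *trajectory* is a locally absolutely continuous curve in $C$ with $-y'\in F(y)$ almost everywhere. It is *complete* if it is defined on $\mathbb R$. An interior time at which $y'$ exists and the inclusion holds is called *regular*. At such a time $y'$ is orthogonal to $N_C(y)$, since the curve stays in $C$.

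A *projection sequence* is a sequence in $C$ such that

$$x_{k+1}=P_C(x_k-\alpha_kx_k^*),\quad x_k^*\in T(x_k),\quad\alpha_k>0,\quad\sum\alpha_k=\infty,\quad\sum\alpha_k^2\|x_k^*\|^2<\infty .$$

We identify it with the piecewise affine curve which passes through $x_k$ at time $\alpha_0+\dots+\alpha_{k-1}$. A *path* is a projection sequence or a trajectory defined on $[0,\infty[$. Its *limit set* $\omega(y)$ is the set of its cluster points as $t\to\infty$. Every path satisfies, almost everywhere,

$$y'=-a-\eta,\qquad a\in T(p),\qquad\eta\in N_C(q),\qquad\langle\eta,y'\rangle\ge0,\tag{2.2}$$

with measurable functions $a,\eta,p,q$ such that $p-y\to0$ and $q-y\to0$. For a trajectory take $p=q=y$, and for a sequence take $p=x_k$ and $q=x_{k+1}$. It follows from (2.2) that $\|y'\|^2+\|\eta\|^2\le\|a\|^2$.

We use two results from [1, Chapter 1, §4 and §12]. Let $G$ be upper semicontinuous on a closed subset of $\mathbb R^n$, with nonempty compact convex values.

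- *Convergence theorem.* If equi-Lipschitz curves $y_j$ converge uniformly to $y$ on a compact interval, and $\operatorname{dist}((y_j,-y_j'),\operatorname{Gr}G)\to0$ almost everywhere, then $-y'\in G(y)$ almost everywhere.
- *Approximate selection theorem.* For each $\varepsilon>0$ there is a locally Lipschitz map, with values in the convex hull of the range of $G$, whose graph lies within $\varepsilon$ of $\operatorname{Gr}G$.

Apply the first result to $F_L=T+(N_C\cap\overline B(0,L))$ with $L$ large. Together with Ascoli's theorem it gives the following familiar property (compare [5]).

**(K)** If $y$ is a bounded path and $t_j\to\infty$, a subsequence of $y(t_j+\cdot)$ converges locally uniformly to a complete trajectory.

The same holds for a uniformly bounded sequence of trajectories whose intervals of definition exhaust $\mathbb R$.

A nonempty compact set $N\subset C$ is *invariant* if each of its points lies on a complete trajectory contained in $N$. It is *minimal* if, in addition, it has no proper invariant subset. By (K), the limit set of a bounded path is invariant. So is the set of cluster points at $-\infty$ of a bounded complete trajectory. Hence both halves of a complete trajectory in a minimal set are dense in that set.

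A minimal set which contains a solution is a singleton. We call the other minimal sets *nontrivial*. If $M$ is nontrivial, the compact set $F_L(M)$ does not contain $0$. The speed of the trajectories in $M$ therefore lies between two positive constants.

**Lemma 2.2.** *Let $N$ be an invariant set, containing no solution in case* (Q).

*i) If $z\in C$ and $x$ is a point of $N$ nearest to $z$, then $\langle z^*,z-x\rangle\ge0$ for all $z^*\in F(z)$.*

*ii) The distance to $N$ is nonincreasing along every trajectory and converges along every path.*

*iii) If $N$ is the limit set of a bounded path, then $N$ is minimal.*

*Proof.* i) Let $\gamma$ be a complete trajectory in $N$ with $\gamma(0)=x$. As $\|\gamma-z\|^2$ is minimal at $0$, there are regular times $t_j\downarrow0$ with $\langle-\gamma'(t_j),z-\gamma(t_j)\rangle\ge0$. Apply Lemma 2.1 ii) and let $j\to\infty$.

ii) Along a trajectory, $\operatorname{dist}(y,N)^2$ has derivative $2\langle y',y-x\rangle\le0$ almost everywhere, where $x$ is a nearest point. For a projection sequence, i) and the nonexpansiveness of $P_C$ give

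$$\operatorname{dist}(x_{k+1},N)^2\le\operatorname{dist}(x_k,N)^2+\alpha_k^2\|x_k^*\|^2,\tag{2.3}$$

which implies convergence.

iii) If $N'\subset N$ is invariant, the distance from the path to $N'$ converges and has lower limit $0$. Thus $N\subset N'$. □

In particular, if (P) holds and a solution exists, every path is bounded.

## 3. Single-directional property near the centre of a spherical motion.

In [3] single-directionality is derived from a Lipschitz-like assumption. Here it is derived from a family of curves. Throughout this section $E$ is a linear subspace of $\mathbb R^n$, $\pi$ is the orthogonal projection onto $E$, and balls and null sets are those of $E$.

**Proposition 3.1.** *Let $\mathcal G$ be a family of Lipschitz curves $\gamma:\mathbb R\to\{x\in E:\|x\|=R\}$ with $\gamma'\ne0$ almost everywhere. Assume that the union $M$ of their images is compact and that $K=\operatorname{conv}M$ contains a ball $\overline B(0,r)$ with $r>0$. Let $S:K\to2^{\mathbb R^n}$ be quasimonotone, with nonempty values and compact graph, and suppose that*

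*a) $\langle z^*,z\rangle\ge0$ for all $(z,z^*)\in\operatorname{Gr}S$;*

*b) for each $\gamma\in\mathcal G$, almost every $t$, and all $(z,z^*)\in\operatorname{Gr}S$,*
$$\langle\gamma'(t),z\rangle<0\ \Longrightarrow\ \langle z^*,z-\gamma(t)\rangle>0 .$$

*Then there is a skew-symmetric linear map $A:E\to E$ such that*

*i) $\gamma'\in\mathbb R_{++}\{A\gamma\}$ almost everywhere, for every $\gamma\in\mathcal G$;*

*ii) $\pi S(z)\subset\mathbb R_{++}\{-Az\}$ for every $z\in E$ near $0$ with $Az\neq0$.*

We need two lemmas. The first expresses that a quasimonotone unit field has nonnegative divergence, and treats the case of equality. Recovering a unit field from its signs along lines is a device of Crofton type. It underlies the kinetic formulation used in [15] for divergence-free unit fields in the plane.

**Lemma 3.2.** *Let $\dim E\ge2$, and let $\nu$ be a quasimonotone Borel field of unit vectors of $E$, defined on a subset of full measure of an open ball $B$. Let $\varphi\ge0$ be Lipschitz, with compact support in $B$, and positive on $B_0=B(0,r_0)$. If $\langle\nu,\nabla\varphi\rangle\ge0$ almost everywhere, then*

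*a) $\langle\nu(y),z-y\rangle\,\langle\nu(z),z-y\rangle>0$ for almost every $(y,z)\in B_0\times B_0$;*

*b) $\int_{B_0}\langle\nu(z),z\rangle\,dz=0$.*

*Proof.* Describe an oriented line $\ell$ by its unit direction $\xi$ and its intersection with $\xi^\perp$, and let $d\ell$ be the corresponding measure. By Fubini's theorem, for almost every $\ell$ meeting $B$ the function $\operatorname{sgn}\langle\nu,\xi\rangle$ is defined and nonzero almost everywhere on $\ell\cap B$.

By quasimonotonicity, the value $1$ is never followed along $\ell$ by the value $-1$. Hence there is a point $q(\ell)$ of the closed chord, possibly an endpoint, such that the sign is almost everywhere $-1$ before $q(\ell)$ and $1$ after it. For every Lipschitz function $\psi$ with compact support in $B$ we obtain, for almost every $\ell$,

$$\int_{\ell\cap B}\operatorname{sgn}\langle\nu,\xi\rangle\,\langle\nabla\psi,\xi\rangle=-2\psi(q(\ell)).$$

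For each unit vector $v$ one has $\int\operatorname{sgn}\langle v,\xi\rangle\,\xi\,d\xi=\kappa v$, where the integral is over the unit sphere and $\kappa>0$ is a constant. Integration over all lines therefore gives

$$\kappa\int_B\langle\nu,\nabla\psi\rangle\,dz=-2\int\psi(q(\ell))\,d\ell.\tag{3.1}$$

For $\psi=\varphi$ the left side is nonnegative and the right side is nonpositive. Thus $q(\ell)\notin B_0$ for almost every $\ell$, and the sign is almost everywhere constant on $\ell\cap B_0$. Writing $z-y$ in polar coordinates gives a). Assertion b) is (3.1) for $\psi(z)=\max\{r_0^2-\|z\|^2,0\}$. □

The second lemma is a local and measurable relative of a theorem of Bianchi, Hadjisavvas and Schaible [6], who describe the maps $T$ on $\mathbb R^n$ for which both $T$ and $-T$ are pseudomonotone. A comparable rigidity of smooth metric foliations is due to Gromoll and Grove [14].

**Lemma 3.3.** *Let $\nu$ be a Borel field of unit vectors of $E$, defined almost everywhere on $B_0=B(0,r_0)$, and put $b(y,z)=\langle\nu(y),z\rangle$. Suppose that $b(z,z)=0$ for almost every $z$ and that $b(y,z)b(z,y)<0$ for almost every $(y,z)$. Then there is a skew-symmetric $A:E\to E$ with $\nu(z)\in\mathbb R_{++}\{-Az\}$ almost everywhere.*

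*Proof.* Let $\mathcal A$ be the countable set of those $a\in\mathbb Q^3$ which have no zero coordinate and satisfy $\sum|a_i|<1$. For $y_1,y_2,y_3\in B_0$ put $z_a=\sum a_iy_i\in B_0$. Each linear map $(y_1,y_2,y_3)\mapsto(y_i,z_a)$ is onto $E\times E$, so preimages of null sets are null. Hence almost every triple has the following two properties.

- The matrix $G=(b(y_i,y_j))$ has zero diagonal, and $G_{ij}G_{ji}<0$ for $i\ne j$.
- For all $a\in\mathcal A$ and all $i$, one has $b(z_a,z_a)=0$ and $b(y_i,z_a)\,b(z_a,y_i)<0$.

Fix such a triple. We have $b(y_i,z_a)=(Ga)_i$ and $\sum a_i\,b(z_a,y_i)=0$. The three numbers $a_i(Ga)_i$ are therefore neither all positive nor all negative. By density and homogeneity this holds for every $a\in\mathbb R^3$.

Suppose that $\det G\ne0$. Being of odd order, $G$ has a real eigenvalue $\mu\ne0$, with a real eigenvector $a$. Since $a_i(Ga)_i=\mu a_i^2$, some coordinate vanishes, say $a_3$. Then $G_{12}a_2=\mu a_1$ and $G_{21}a_1=\mu a_2$. This forces $G_{12}G_{21}=\mu^2>0$, a contradiction.

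So $\det G=0$. In other words, for almost every $(x,y,z)$,

$$b(x,y)b(y,z)b(z,x)+b(y,x)b(z,y)b(x,z)=0 .$$

Fix $x$ such that this holds for almost every $(y,z)$ and such that $\lambda(y)=-b(x,y)/b(y,x)$ is positive almost everywhere. Put $g=\lambda\nu$. Division by $-b(y,x)b(z,x)$ yields

$$\langle g(y),z\rangle+\langle g(z),y\rangle=0\quad\text{for almost every }(y,z).$$

Choose a basis of $E$ consisting of points $z$ for which this holds for almost every $y$. It follows that $g$ agrees almost everywhere with a linear map $-A$. The same identity shows that $A$ is skew-symmetric. □

*Proof of Proposition 3.1.* The sphere carries a nonconstant curve, so $\dim E\ge2$. Let $B=B(0,r)$ and $h(z)=\max_{x\in M}\langle x,z\rangle$. At almost every $z\in B$ the convex function $h$ is differentiable, and then $x=\nabla h(z)$ is the only maximizer.

Fix such a point $z$ and write $x=\gamma(t_0)$ with $\gamma\in\mathcal G$. Since $\gamma$ is constant on no interval, $\langle\gamma,z\rangle$ takes values below $h(z)$ in every interval $]t_0,t_0+\varepsilon[$. Thus $\langle\gamma',z\rangle<0$ on a subset of positive measure of that interval. By b),

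$$\pi z^*\ne0\quad\text{and}\quad\langle z^*,z-\nabla h(z)\rangle\ge0\qquad\text{for all }z^*\in S(z).\tag{3.2}$$

Take a Borel selection $z\mapsto z^*$ of $S$ and put $\nu(z)=\pi z^*/\|\pi z^*\|$. This field is defined almost everywhere in $B$ and is quasimonotone. On $B$ set

$$\varphi(z)=\max\{\|z\|^2-2h(z)+r^2/2,\ 0\}.$$

Up to a constant and the truncation, $\varphi$ is the squared distance to $M$, which has a strict local maximum at $0$. Indeed $h(z)\ge r\|z\|$, so $\varphi$ vanishes for $r/2\le\|z\|<r$, while it is positive on some ball $B_0=B(0,r_0)$. By (3.2), $\langle\nu,\nabla\varphi\rangle\ge0$ almost everywhere.

Lemma 3.2 b) and assumption a) give $\langle\nu(z),z\rangle=0$ almost everywhere in $B_0$. Lemma 3.2 a) then reads $\langle\nu(y),z\rangle\langle\nu(z),y\rangle<0$. By Lemma 3.3, $\nu(z)=-Az/\|Az\|$ almost everywhere in $B_0$, with $A$ skew-symmetric.

i) Let $t$ be a time at which b) holds and $\gamma'(t)\ne0$. For almost every $z\in B_0$ with $\langle\gamma'(t),z\rangle<0$ we get $\langle-Az,z-\gamma(t)\rangle>0$, that is, $\langle A\gamma(t),z\rangle<0$. Hence $A\gamma(t)$ is a positive multiple of $\gamma'(t)$.

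ii) Let $z\in B_0$, $Az\ne0$ and $z^*\in S(z)$. Almost every $y\in B_0$ with $\langle Az,y-z\rangle>0$ satisfies $\langle\nu(y),z-y\rangle>0$, and therefore $\langle\pi z^*,y-z\rangle\le0$. Thus $\pi z^*\in\mathbb R_+\{-Az\}$. Moreover $\langle x,Az\rangle>0$ for some $x\in M$. By i), some curve of $\mathcal G$ satisfies $\langle\gamma',z\rangle<0$ on a set of positive measure, and b) gives $\pi z^*\ne0$. □

## 4. Limit sets of pseudomonotone and quasimonotone maps.

For a skew-symmetric matrix $A$ and a vector $w$, put

$$\mathbb T(A,w)=\operatorname{cl}\{e^{tA}w:t\in\mathbb R\}.$$

This is an orbit of a compact connected abelian group of rotations, hence a flat torus of dimension at most $n/2$. For $n\le3$ it is a point or a Euclidean circle.

**Theorem 4.1.** *Assume* (P). *There is a skew-symmetric matrix $A$, depending only on $T$ and $C$, with the following properties, in which $E$ denotes its range.*

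*i) The limit set of every bounded path is $c+\mathbb T(A,w)$ for some solution $c$ and some $w\in E$.*

*ii) Every bounded complete trajectory has the form $c+e^{\tau(t)A}w$, where $c$ is a solution, $w\in E$, and $\tau$ is an increasing homeomorphism of $\mathbb R$.*

*iii) If a solution exists, every $w\in E$ of sufficiently small norm occurs in ii).*

**Theorem 4.2.** *Assume* (Q). *If the limit set of a bounded path contains no solution, it equals $c+\mathbb T(A,w)$ for some solution $c$, some skew-symmetric matrix $A$ and some $w$ in the range of $A$.*

Both theorems rest on the description of a single minimal set.

**Proposition 4.3.** *Assume* (P) *or* (Q), *and let $M$ be a nontrivial minimal set. There is a solution $c$, equidistant from the points of $M$, in the relative interior of $\operatorname{conv}M$. There is also an invertible skew-symmetric map $A$ of $E_M=\operatorname{span}(M-c)$ such that every complete trajectory $\gamma$ in $M$ satisfies*

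$$\gamma'\in\mathbb R_{++}\{A(\gamma-c)\}\quad\text{almost everywhere}.\tag{4.1}$$

*Moreover, with $w=\gamma(0)-c$, one has $M=c+\mathbb T(A,w)$ and $\gamma(t)=c+e^{\tau(t)A}w$ for an increasing homeomorphism $\tau$ of $\mathbb R$.*

*Proof. Step 1: the centre.* Let $K=\operatorname{conv}M$ and let $S$ be given by Lemma 2.1. For $z\in K$ consider the closed set of all $c\in K$ with $\langle z^*,z-c\rangle\ge0$ for every $z^*\in S(z)$. By proper quasimonotonicity and the Knaster–Kuratowski–Mazurkiewicz lemma, these sets have a common point $c$, as in [12]. Translate so that $c=0$.

Since $T\subset\mathbb R_+S$, the norm is nonincreasing along the trajectories in $M$. A forward trajectory in $M$ starting at a point of least norm is dense, so the norm is a constant $R>0$ on $M$. Thus $\langle\gamma',\gamma\rangle=0$ for every complete trajectory $\gamma$ in $M$. At regular times, (2.1) becomes

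$$z\in K,\quad\langle\gamma'(t),z\rangle<0\quad\Longrightarrow\quad\langle z^*,z-\gamma(t)\rangle>0\quad\text{for all }z^*\in S(z).\tag{4.2}$$

*Step 2: the centre is interior to $K$ in $E_M$.* Suppose not. Then there is a unit vector $e\in E_M$ such that $\langle e,\cdot\rangle$ is nonnegative, and not identically zero, on $M$. Write $0=\sum_i\mu_i\gamma_i(0)$ as a finite convex combination with $\mu_i>0$, where the $\gamma_i$ are complete trajectories in $M$. Their backward halves are dense, so there are $l_i>0$ with $\langle e,\gamma_i(-l_i)\rangle>0$. On the box $\prod_i[-l_i,0]$ define

$$z(s)=\sum_i\mu_i\gamma_i(s_i),\qquad\Phi(s)=\|z(s)\|^2+\delta\sum_is_i .$$

On the face $s_i=-l_i$ we have $\|z(s)\|\ge\mu_i\langle e,\gamma_i(-l_i)\rangle$. Fix $\delta>0$ so small that $\Phi>0=\Phi(0)$ on all these faces. A minimizer $s$ of $\Phi$ then has $s_i>-l_i$ for every $i$. Replacing $s_i$ by $s_i-\varepsilon$ does not decrease $\Phi$, so

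$$\frac1\varepsilon\int_{s_i-\varepsilon}^{s_i}\langle\gamma_i'(t),z(s)\rangle\,dt\le-\frac{\delta}{2\mu_i}+O(\varepsilon).$$

For small $\varepsilon$ there are therefore regular times $s_i'\in[s_i-\varepsilon,s_i]$ with $\langle\gamma_i'(s_i'),z(s)\rangle\le-\delta/3$. The speeds are bounded, so for small $\varepsilon$ the point $z=z(s')$ satisfies $\langle\gamma_i'(s_i'),z\rangle<0$ for all $i$. Take $z^*\in S(z)$. By (4.2) all the numbers $\langle z^*,z-\gamma_i(s_i')\rangle$ are positive. Their mean with weights $\mu_i$ is zero, a contradiction.

*Step 3: the motion.* Proposition 3.1 now applies to the complete trajectories in $M$ and gives (4.1). The rest of this step is valid for any skew-symmetric $A$ satisfying (4.1), possibly defined on a space larger than $E_M$.

Write $\gamma'=\lambda A\gamma$ with $\lambda>0$. The derivative of $\|A\gamma\|^2$ is $2\lambda\langle A\gamma,A^2\gamma\rangle=0$. Hence $\lambda=\|\gamma'\|/\|Aw\|$ lies between two positive constants, and $\gamma(t)=e^{\tau(t)A}w$ with $\tau(t)=\int_0^t\lambda$. By density, $M=\mathbb T(A,w)$, and so $E_M$ is invariant under $A$. If $v\in E_M$ and $Av=0$, then $\langle v,\cdot\rangle$ is constant on $K$, and Step 2 gives $v=0$. Thus $A$ maps $E_M$ bijectively onto itself.

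*Step 4: the centre is a solution.* If $z\in C\cap E_M^\perp$, all points of $M$ are nearest to $z$. Lemma 2.2 i) gives

$$\langle z^*,z-x\rangle\ge0\qquad\text{for all }z^*\in T(z),\ x\in K.\tag{4.3}$$

Taking $z=0$ and using Step 2, we find $T(0)\subset E_M^\perp$.

Let $y\in C$, and write $y=y_1+y_2$ with $y_1\in E_M$ and $y_2\perp E_M$. For small $t>0$ the point $ty_2$ belongs to $C$, being a convex combination of $y$ and $-ty_1/(1-t)\in K$. Apply (4.3) with $z=ty_2$ and $x=0$, and let $t\to0$. We obtain $c^*\in T(0)$ with $\langle c^*,y\rangle=\langle c^*,y_2\rangle\ge0$. Since $T(0)$ is compact and convex, the minimax theorem provides one $c^*$ which works for all $y\in C$. Hence $0\in F(0)$. □

*Proof of Theorem 4.2.* Combine Lemma 2.2 iii) with Proposition 4.3, and extend $A$ by zero on $E_M^\perp$. □

*Proof of Theorem 4.1.* Limit sets of bounded paths are minimal by Lemma 2.2 iii). Every bounded complete trajectory $\gamma$ also lies in a minimal set. To see this, let $N$ be its set of cluster points at $-\infty$, and let $N'\subset N$ be invariant. The function $\operatorname{dist}(\gamma,N')$ is nonincreasing and has lower limit $0$ at $-\infty$, so it vanishes identically. Thus $N'=N$ and $\gamma$ lies in $N$.

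If there is no nontrivial minimal set, the theorem therefore holds with $A=0$. Otherwise denote by $c_M$ the centre of a nontrivial minimal set $M$, and let $E$ be the sum of all the spaces $E_M$. By Step 3 above, i) and ii) follow once we find one skew-symmetric $A$ with range $E$ which satisfies (4.1) for every $M$.

*Construction of $A$.* The set

$$\Sigma=\{s\in C:\langle z^*,z-s\rangle\ge0\ \text{ for all }(z,z^*)\in\operatorname{Gr}T\}$$

is convex, and it contains all solutions by Lemma 2.1 ii). Translate so that $0$ lies in its relative interior. The distance to any $s\in\Sigma$ is nonincreasing along trajectories, hence constant on each minimal set. Therefore $s-c_M\perp E_M$ for all $s\in\Sigma$, and so $\Sigma\subset E^\perp$.

Let $M$ be nontrivial. For small $\theta\in\,]0,1[$ the point $s=-\theta c_M/(1-\theta)$ belongs to $\Sigma$. With each complete trajectory $\gamma$ in $M$ associate the curve

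$$\tilde\gamma=\theta(\gamma-c_M)=\theta\gamma+(1-\theta)s .$$

It lies in $C$, on a sphere of $E_M$ centred at $0$. Let $(z,z^*)\in\operatorname{Gr}T$, and suppose that $\langle\tilde\gamma',z\rangle<0$ at a regular time of $\gamma$. As $\langle\gamma',\gamma\rangle=0$, (2.1) gives $\langle z^*,z-\gamma\rangle>0$. Since also $\langle z^*,z-s\rangle\ge0$, we get $\langle z^*,z-\tilde\gamma\rangle>0$.

Choose $M_1,\dots,M_k$ whose spaces add up to $E$. Choose the factors $\theta_i$ so that all the curves $\tilde\gamma$ have the same norm $R$. The convex hull of their images contains a closed ball $\overline B$ of $E$, with centre $0$ and radius $r>0$. Proposition 3.1, with $S=T$, gives a skew-symmetric $A$ on $E$ satisfying (4.1) for $M_1,\dots,M_k$. By Step 3 above it is onto $E$, hence invertible.

Adding any further $M$ to the list gives in the same way an invertible map $A'$. By Proposition 3.1 ii), $A'z\in\mathbb R_{++}\{Az\}$ for all small $z\neq0$ in $E$. So $A'$ is a positive multiple of $A$, and $A$ satisfies (4.1) for $M$ too. Extend $A$ by zero on $E^\perp$.

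*Proof of iii).* Let $\pi$ be the orthogonal projection onto $E$. For $y\in\mathbb R^n$ put $h_i(y)=\theta_i\max_{x\in M_i}\langle y,x-c_{M_i}\rangle$ and $h=\max_ih_i$. If $s_i\in\Sigma$ corresponds to $\theta_i$, the function

$$\theta_i\operatorname{dist}(y,M_i)^2+(1-\theta_i)\|y-s_i\|^2$$

differs from $\|y\|^2-2h_i(y)$ by a constant. Hence $2h(y)-\|y\|^2$ is nondecreasing along trajectories. As $r\|\pi y\|\le h(y)\le R\|\pi y\|$, every trajectory with $y(0)\in E$ and $\|y(0)\|=r$ satisfies

$$\|\pi y(t)\|\ge r^2/(2R)\qquad\text{for all }t\ge0.\tag{4.4}$$

Let $D=\{y\in C:\|y\|\le2r\}$, let $L$ bound $T$ on $D$, and let $d_D$ be the distance to $D$. The map $G(y)=T(P_Dy)+L\,\partial d_D(y)$ is bounded and upper semicontinuous on $\mathbb R^n$, with nonempty compact convex values. Consider a solution of $-y'\in G(y)$ starting in $\overline B$. It stays in $D$, because $d_D(y)$ cannot increase while it is positive. Its norm is then nonincreasing, because $0\in\Sigma$. So it stays where $N_D=N_C$, and it is a trajectory.

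Let $g_j$ be approximate selections of $G$ with accuracy $1/j$, and let $\Phi_j^t$ be the flow of $-g_j$. By the convergence theorem, every sequence of curves $t\mapsto\Phi_j^t(z_j)$ with $z_j\in\overline B$ has a subsequence converging locally uniformly on $[0,\infty[$ to a trajectory.

Fix $w\in E$ with $\|w\|<r^2/(2R)$, and fix $H>0$. By (4.4), for large $j$ we have $\pi\Phi_j^t(z)\ne w$ whenever $0\le t\le H$ and $z$ lies on the boundary of $\overline B$ in $E$. The homotopy invariance of the Brouwer degree gives $z_j\in\overline B$ with $\pi\Phi_j^H(z_j)=w$. In the limit we obtain a trajectory $y$ on $[0,\infty[$ with $\|y\|\le r$ and $\pi y(H)=w$.

Shifting time by $H$ and letting $H\to\infty$ gives a bounded complete trajectory $\gamma$ with $\pi\gamma(0)=w$. By ii), in which we may take $\tau(0)=0$, we have $\gamma=c+e^{\tau A}w'$ with $c\in\Sigma\subset E^\perp$ and $w'\in E$. Hence $w'=w$. □

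**Remark 4.4.** a) Every torus $\mathbb T(A,w)$ occurs, for the monotone map $T(x)=-Ax$. Thus (P) allows exactly the same limit sets as monotonicity.

b) The condition on the zeros in (Q) cannot be dropped. Let $p$ be a smooth $2\pi$-periodic function such that $p(\theta)+p(\theta+\pi)$ is constant and $p+p''>\varepsilon>0$. An example is $p(\theta)=9+\cos3\theta$. Put $u(\theta)=(\cos\theta,\sin\theta)$ and

$$\Gamma(\theta,s)=(p(\theta)+s)u(\theta)+p'(\theta)u'(\theta),\qquad|s|<\varepsilon .$$

These are nested convex curves of constant width, and they fill an annulus. Define $f(\Gamma(\theta,s))=\beta(s)u'(\theta)$, where $\beta\ge0$ is smooth with compact support in $]-\varepsilon,\varepsilon[$ and $\beta(0)=1$. Put $f=0$ elsewhere in $\mathbb R^2$. For $x=\Gamma(\theta,s)$ and $y=\Gamma(\theta+\phi,s')$,

$$\langle u'(\theta),y-x\rangle=\int_0^\phi\big(p(\theta+t)+p''(\theta+t)+s'\big)\cos t\,dt .$$

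The right side vanishes at $\phi=0,\pi,2\pi$, and its derivative has the sign of $\cos\phi$. So it has the sign of $\sin\phi$. Exchanging $x$ and $y$ shows that $\langle u'(\theta+\phi),y-x\rangle$ has this sign too. Thus $f$ is smooth and quasimonotone on $\mathbb R^2$. Its periodic orbit $\Gamma(\cdot,0)$ is in general not a circle.

c) Finite dimension is used in Lemma 3.2, in Step 2 and in the degree argument. We do not know whether Theorem 4.1 i) extends to precompact trajectories in a Hilbert space.

## 5. Links with the solution of variational inequalities.

### 5.1. Convergence of the flow and of the projection method.

Theorem 4.1 yields a condition for convergence which is both necessary and sufficient.

**Theorem 5.1.** *Assume* (P) *and suppose that a solution exists. The following assertions are equivalent:*

*i) every trajectory on $[0,\infty[$ converges to a solution;*

*ii) every projection sequence converges to a solution;*

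*iii) no complete trajectory has a Euclidean circle as its image.*

*Proof.* Suppose that the matrix $A$ of Theorem 4.1 is not zero. Then its range contains a plane which $e^{tA}$ rotates. Theorem 4.1 iii), applied to a small $w\neq0$ in this plane, gives a circular trajectory. Hence iii) implies $A=0$. All paths being bounded, i) and ii) then follow from Theorem 4.1 i).

Conversely, let a circle $N$ be the image of a complete trajectory. Then $N$ is invariant, and it lies in a minimal set by the first paragraph of the proof of Theorem 4.1. So $N$ is a nontrivial minimal set, and i) fails. The closed set of solutions is at a distance $d>0$ from $N$. Start at $x_0\in N$ and take

$$\alpha_k=\frac{d}{2(k+1)\max\{1,\|x_k^*\|\}}.$$

By (2.3), $\operatorname{dist}(x_k,N)^2\le d^2/2$ for all $k$. The sequence is thus bounded, so that $\sum\alpha_k=\infty$, and ii) fails. □

### 5.2. An ergodic theorem.

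A bounded path which does not converge still determines a solution.

**Theorem 5.2.** *Let $y$ be a bounded path. Assume* (P), *or assume* (Q) *and that $\omega(y)$ contains no solution. Let $c$ be the solution at the centre of $\omega(y)$.*

*i) The centre of the smallest ball containing $y([t/2,t])$ converges to $c$ as $t\to\infty$.*

*ii) If $y$ has finite length, it converges to $c$. If it has infinite length and $T$ is single-directional at every point of $\omega(y)$ which is not a solution, then*

$$\lim_{t\to\infty}\ \frac{\int_0^ty(s)\,\|y'(s)\|\,ds}{\int_0^t\|y'(s)\|\,ds}=c .$$

For a projection sequence, the last formula says that the averages of the $x_k$ with weights $\|x_{k+1}-x_k\|$ converge to $c$. The hypothesis on $T$ holds for single-valued maps. By [3, Proposition 3.4], it also holds for restrictions of convex-valued quasimonotone maps with the Aubin property.

*Proof.* Put $M=\omega(y)$. If $M=\{c\}$, which is the case when the length is finite, then $y(t)\to c$ and all assertions are immediate. So let $M$ be nontrivial, with $A$ and $w$ as in Proposition 4.3.

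i) Let $t_j\to\infty$. By (K), a subsequence of $y(t_j/2+\cdot)$ converges to a complete trajectory in $M$, whose forward half is dense in $M$. As also $\operatorname{dist}(y(t),M)\to0$, the sets $y([t/2,t])$ converge to $M$ in the Hausdorff distance. The centre of the smallest enclosing ball is continuous for this distance. For $M$ this centre is $c$, since $c\in\operatorname{conv}M$ is equidistant from the points of $M$.

ii) For $x\in M$ we have $0\notin T(x)$, so $T(x)\subset\mathbb R_{++}\{u(x)\}$ for a unit vector $u(x)$. Fix $H>0$ and let $t_j\to\infty$. Denote by $y_j,a_j,\eta_j,q_j$ the translates by $t_j$ of the functions in (2.2), restricted to $[0,H]$. Weak convergence will mean weak\* convergence in $L^\infty(0,H)$.

Pass to a subsequence along which $y_j$ converges uniformly to a complete trajectory $\gamma$ in $M$, while $\|a_j\|$ and $\|y_j'\|$ converge weakly to functions $m$ and $v$. Then $y_j'\to\gamma'$ weakly, and $v\ge\|\gamma'\|$. We claim that $v=\|\gamma'\|$.

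By upper semicontinuity, $\|a_j\|$ lies between two positive constants for large $j$, and $u_j=a_j/\|a_j\|$ converges to $u(\gamma)$ almost everywhere. Hence $\eta_j$ converges weakly to $\eta=-\gamma'-m\,u(\gamma)$. Passing to the limit in $\langle\eta_j,z-q_j\rangle\le0$, for $z$ in a countable dense subset of $C$, gives $\eta\in N_C(\gamma)$ almost everywhere. Thus $\langle\eta,\gamma'\rangle=0$, that is,

$$-\langle u(\gamma),\gamma'\rangle=\|\gamma'\|^2/m .$$

The function $g=\|\gamma'\|/m$ lies between two positive constants. By (2.2), $\|y_j'\|^2\le-\|a_j\|\langle u_j,y_j'\rangle$. The inequality of the arithmetic and geometric means gives

$$2\|y_j'\|\le g\|a_j\|-g^{-1}\langle u_j,y_j'\rangle .$$

The right side converges weakly to $2\|\gamma'\|$, which proves the claim.

Let $\delta>0$ be a lower bound for the speed in $M$. By (4.1), $(\gamma-c)\|\gamma'\|=\|Aw\|\,A^{-1}\gamma'$. The integral of this function over $[0,H]$ has norm at most $\beta=2\|w\|\,\|Aw\|\,\|A^{-1}\|$, which does not depend on $H$ or $\gamma$. Since $(t_j)$ was arbitrary, the claim yields

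$$\limsup_{t\to\infty}\Big\|\int_t^{t+H}(y-c)\|y'\|\Big\|\le\beta,\qquad\liminf_{t\to\infty}\int_t^{t+H}\|y'\|\ge\delta H .$$

Summing over consecutive intervals of length $H$ shows that the upper limit of the distance from the centroid to $c$ is at most $\beta/(\delta H)$. Let $H\to\infty$. □

**Remark 5.3.** Let $J$ be the rotation of $\mathbb R^2$ through a right angle.

a) Time averages, which are used in the monotone case, fail here. The map $T(x)=e^{x_1}Jx$ is smooth and pseudomonotone on $C=\mathbb R^2$, and $0$ is the only solution. The unit circle is traversed with speed $e^{x_1}$, so the time average of $x_1$ has a negative limit.

b) Single-directionality cannot be dropped from ii). On $C=\mathbb R^2\times\mathbb R$ consider the monotone map $T(x,z)=\{Jx\}\times\partial|\cdot|(z)$, whose only solution is $0$. Start at $(x_0,0)$ with $x_0\ne0$, and take $\alpha_{2j}=\alpha_{2j+1}=1/(j+1)$. If the first coordinate of $x_{2j}$ is positive, use the vertical components $1$ and then $-1$ in the next two steps. Otherwise use $0$ twice. The limit set is a circle of some radius $R$, along which the angular speed tends to $1$. The speed of the path tends to $\sqrt{R^2+1}$ on one half of the circle and to $R$ on the other. So the centroid does not converge to $0$.

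Finally, Theorems 4.1 i) and 5.2 i) remain true when $T$ is evaluated with random errors.

**Theorem 5.4.** *Assume* (P), *with $C$ compact. Let*
$$x_{k+1}=P_C\big(x_k-\alpha_k(x_k^*+\xi_k)\big),$$
*where $x_k$ and $x_k^*\in T(x_k)$ are adapted to a filtration $(\mathcal F_k)$. Suppose that the $\xi_k$ are uniformly bounded and $\mathcal F_{k+1}$-measurable with $\mathbb E(\xi_k\mid\mathcal F_k)=0$, and that the $\alpha_k>0$ are deterministic with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. Then, almost surely, the conclusions of Theorems 4.1 i) and 5.2 i) hold for the piecewise affine curve through the $x_k$.*

*Proof.* The only properties of the path used for these conclusions were (K) and the convergence of the distance to every invariant set.

The tails $e_k=\sum_{j\ge k}\alpha_j\xi_j$ exist and tend to $0$ almost surely. The piecewise affine curve through the points $x_k-e_k$ has derivative $-x_k^*-\eta_k$, where the $\eta_k\in N_C(x_{k+1})$ are bounded. This gives (K).

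Let $N$ be invariant, and let $L$ bound $\|x_k^*+\xi_k\|$. Lemma 2.2 i), with a measurable choice of nearest points, shows that $\operatorname{dist}(x_k,N)^2+L^2\sum_{j\ge k}\alpha_j^2$ is a nonnegative supermartingale. Hence $\operatorname{dist}(x_k,N)$ converges almost surely.The family of invariant sets is separable for the Hausdorff distance, and $\operatorname{dist}(x,N)$ is $1$-Lipschitz in $N$. So, almost surely, the convergence holds for all invariant sets at once. □
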